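# A Short Proof of the Discretization Bound for Discrete Flow Matching Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Su et al. (2026) on reward fine-tuning of Discrete Flow Matching (DFM) models: the Euler sampler changes the expected reward and its gradient by $O(\Delta t)$. The idea is to run the exact chain up to time $t$, finish with the Euler sampler, and differentiate in $t$. The derivative is a product of three explicit factors. We bound it in a submultiplicative norm that includes the parameter gradient, so one estimate proves both claims. The proof needs no sensitivity equation, Taylor remainder, error recursion, or Grönwall lemma. The same identity reduces the exponential factor in the error constant to a linear one whenever the Euler steps are transition kernels. We also prove the two total variation guarantees of Su et al. directly from the Kolmogorov equations.

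## 1 Introduction

We simplify the theory behind DoMinO, the policy gradient framework for DFM models of Su et al. (2026). DoMinO optimizes the expected reward $J$ of the Euler sampler, whereas the model defines a continuous-time chain with expected reward $\tilde J$. Their Theorem 6.1 shows that $J-\tilde J$ and $\nabla_\theta J-\nabla_\theta\tilde J$ are both $O(\Delta t)$. We call it the main theorem because it justifies the objective itself. Their Theorems 6.2 and 6.3 concern the optional regularizers.

Most of the original proof deals with the gradient. It derives a differential equation for the exact gradient and a recursion for the Euler gradient. It then expands the distribution and its gradient with Taylor remainders, obtains two coupled error recursions, and applies the discrete Grönwall lemma to each.

Our proof never follows the gradient through time. We write the error exactly as an integral of products. By the Leibniz rule, the $C^1$ norm in $\theta$ of a product is at most the product of the $C^1$ norms. The estimate for the value therefore covers the gradient as well.

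**Contributions.**

- **Proof:** We prove the main theorem under its original hypotheses from one identity and one norm inequality (Theorem 5.1). Appendix A.1 contains the entire argument, including the existence of $\nabla_\theta\tilde J$.
- **Constant:** For a valid Euler sampler, we replace the factor $e^{MT}$ by $1+MT$, where $M$ bounds the velocity and its parameter gradient (Corollary 5.1).
- **Regularizers:** We prove both total variation (TV) bounds with explicit constants, without the external stability theorem used in the original proofs (Theorems 5.2 and 5.3).

## 2 Related Works

**Discretization Error of Gradients.** The shortest earlier route we know to the main theorem comes from numerical analysis. One appends the sensitivity equation to the state equation, checks that differentiating the scheme discretizes the enlarged system, and invokes the convergence theorem for the scheme (Hairer et al., 1993). Walther (2007) proves a result of this kind for explicit Runge–Kutta methods. Veeravalli et al. (2026, Corollary 2) obtain a first-order bound for policy gradients in continuous control from a state error bound and a quadrature estimate. The table compares the proofs, with the textbook convergence theorem written out in the second.

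| Step | Su et al. (2026) | Enlarged system | This paper |
|---|---|---|---|
| Differentiability of the exact solution in $\theta$ | used without proof | cited | proved |
| Differential equation for the exact gradient | needed | needed | not needed |
| Recursion for the Euler gradient | needed | needed | not needed |
| Taylor remainders | 2 | 1 | 0 |
| Error recursions to solve | 2 | 1 | 0 |

**Product Integrals.** Our tools are classical. Switching from exact to approximate dynamics at an intermediate time is the idea behind Duhamel's formula, Lindeberg's replacement method, and "Lady Windermere's fan" (Hairer et al., 1993). Gill and Johansen (1990) present Duhamel's formula and the Peano series for products of matrices. Slavík (2007) surveys product integration, including the operator-valued case. It is also standard that $C^1$ functions form a normed algebra. Our contribution is to combine these tools so that the separate analysis of the gradient disappears.

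**Stability of Discrete Generative Models.** The TV bounds of Su et al. (2026) rely on Su et al. (2025, Theorem C.1). The inequality in our Theorem 5.3 is not new. It follows from Pinsker's inequality and the Kullback–Leibler (KL) bounds of Liang et al. (2025, Theorem 1) or Wan et al. (2025, Theorem 1). The former differentiate a KL divergence, and the latter use Girsanov's theorem. Kan et al. (2026) obtain related bounds by testing against the backward Kolmogorov equation. We test against the logarithm of a backward solution, a device from stochastic control (Fleming, 1978). This avoids both path measures and logarithms of probabilities that may vanish.

## 3 Preliminaries

This section fixes the setting of Su et al. (2026). We write $\|\cdot\|$ for the $\ell_1$ norm of a vector and for the induced matrix norm, which is the largest absolute column sum.

**Continuous-Time Markov Chain.** The state space $S=\mathcal V^d$ is finite, and the source distribution $p_0$ does not depend on the parameter $\theta$. The velocity matrix $U_t^\theta=(u_t^\theta(y,x))_{y,x\in S}$ has nonnegative off-diagonal entries and zero column sums. We omit $\theta$ when no confusion arises. The exact marginals are the solution of

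$$
\frac{d}{dt}\tilde p_t=U_t\tilde p_t,\qquad \tilde p_0=p_0. \tag{3.1}
$$

**Euler Sampler.** Let $\Delta t=T/K$ and $t_k=k\Delta t$. The Euler steps from time $t_k$ to time $T$ multiply a distribution by

$$
B_k:=(I+\Delta t\,U_{t_{K-1}})\cdots(I+\Delta t\,U_{t_k}),\qquad B_K:=I. \tag{3.2}
$$

The sampler outputs $p_T=B_0p_0$. For a reward $r\in\mathbb R^S$, the two objectives are $J(\theta)=r^\top p_T^\theta$ and $\tilde J(\theta)=r^\top\tilde p_T^\theta$.

**Discrete Flow Matching.** Under the mixture path with scheduler $\kappa_t$, a posterior $p^\theta_{1|t}$ determines the velocity by

$$
u_t^\theta(y,x)=\lambda_t\,p_{1|t}^\theta(y|x)\quad(y\ne x),\qquad \lambda_t:=\frac{\dot\kappa_t}{1-\kappa_t}. \tag{3.3}
$$

In the factorized version, the posterior is a product over tokens, each jump changes one token, and (3.3) holds token by token.

**Regularizers.** Fix a reference parameter $\theta_{\rm ref}$ and write $q_t:=\tilde p_t^{\theta_{\rm ref}}$. Let $D(a,b):=a\log(a/b)-a+b\ge0$, with $D(0,b)=b$, and $D(a,0)=\infty$ for $a>0$. For $t$ uniform on $[0,T]$ and $X\sim q_t$, the cross-entropy and generalized KL regularizers are

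$$
\mathcal L^{\rm CE}(\theta):=-\mathbb E\sum_y p_{1|t}^{\theta_{\rm ref}}(y|X)\log p_{1|t}^{\theta}(y|X),
\qquad
\mathcal L^{\rm gKL}(\theta):=\mathbb E\sum_{y\ne X}D\big(u_t^{\theta_{\rm ref}}(y,X),\,u_t^\theta(y,X)\big).
$$

The second sum omits the diagonal because the generalized KL divergence is defined for nonnegative vectors.

## 4 A Hybrid Sampler and a Product Norm

This section defines the two objects in the proof. Section 4.1 joins the Euler output to the exact output by a path, and Section 4.2 gives the norm in which we measure its length.

### 4.1 Switch Samplers at an Intermediate Time

Run the exact chain until time $t$, take a shortened Euler step to the next grid point, and continue with ordinary Euler steps. The result is

$$
H_t:=B_{k+1}\big(I+(t_{k+1}-t)U_{t_k}\big)\tilde p_t,\qquad t\in[t_k,t_{k+1}]. \tag{4.1}
$$

As the switching time $t$ moves from $0$ to $T$, this hybrid moves from the Euler output to the exact output.

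### 4.2 Put the Gradient into the Norm

For a vector or matrix $A$ that is continuously differentiable in $\theta\in\Theta$, define

$$
\|A\|_*:=\sup_{\theta\in\Theta}\Big(\|A(\theta)\|+\max_i\|\partial_{\theta_i}A(\theta)\|\Big).
$$

As usual, smoothness in $\theta$ on a compact set means smoothness on a neighborhood of it. The velocity enters our bounds through two constants,

$$
M:=\sup_{t\in[0,T]}\|U_t\|_*,\qquad L:=\sup_{t\in[0,T]}\|\partial_tU_t\|_*.
$$

Both are finite when $\Theta$ is compact and the velocity is $C^2$.

## 5 Theoretical Analysis

Section 5.1 states the main theorem and its refinement. Section 5.2 states the guarantees for the regularizers.

### 5.1 Discretization Error of the Reward and Its Gradient

The following is Theorem 6.1 of Su et al. (2026), with an explicit constant.

**Theorem 5.1 (First-Order Error).** Let $|r|\le R_{\max}$, let $\Theta$ be compact, and let $u_t^\theta(y,x)\in C^2([0,T]\times\Theta)$ for all $x,y\in S$. Then for every $\theta\in\Theta$ and every step size $\Delta t=T/K$,

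$$
|J(\theta)-\tilde J(\theta)|+\|\nabla_\theta J(\theta)-\nabla_\theta\tilde J(\theta)\|_\infty\le\tfrac12R_{\max}\,T\,(L+M^2)\,e^{MT}\,\Delta t.
$$

*Proof.* The proof is in Appendix A.1. ∎

The original proof also yields a constant that is exponential in the size of the velocity. This growth disappears once the Euler steps are transition kernels, as they must be for the sampler to run.

**Corollary 5.1 (Polynomial Constant).** If in addition $\Delta t\,|u_t^\theta(x,x)|\le1$ for all $t,\theta,x$, then Theorem 5.1 holds with $1+MT$ in place of $e^{MT}$.

*Proof.* The proof is in Appendix A.2. ∎

### 5.2 TV Bounds from the Two Regularizers

The next two results are Theorems 6.2 and 6.3 of Su et al. (2026), again with explicit constants. Here the velocities need only be bounded and measurable in $t$.

**Theorem 5.2 (Cross-Entropy Bound).** Let both models have the form (3.3), or both have its factorized form, with $\lambda_t\le\Lambda$ on $[0,T]$. Then

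$$
{\rm TV}(\tilde p_T^\theta,q_T)\le\sqrt{\tfrac12\Lambda T\big(\mathcal L^{\rm CE}(\theta)-\mathcal L^{\rm CE}(\theta_{\rm ref})\big)}.
$$

**Theorem 5.3 (Generalized KL Bound).** For any two bounded velocities,

$$
{\rm TV}(\tilde p_T^\theta,q_T)\le\sqrt{\tfrac12T\,\mathcal L^{\rm gKL}(\theta)}.
$$

*Proof.* Both proofs are in Appendix A.3. ∎

Su et al. impose the bound on $\lambda_t$ inside their proof rather than in their statement. Remark A.2 shows that it cannot simply be dropped.

## 6 Discussion and Conclusion

We proved the discretization theorem for DoMinO by differentiating one hybrid sampler in its switching time. The resulting identity (A.2) displays the local error as its middle factor and the propagation of that error as its outer factors, so no recursion remains to be solved.

The argument extends without new steps. It uses only that $U_t$ is bounded and Lipschitz in $t$ for the norm $\|\cdot\|_*$. It applies to nonuniform grids, with $\Delta t$ the largest step. It also applies to the submultiplicative norm $\sup_\theta\sum_{|\alpha|\le m}\|\partial_\theta^\alpha A\|/\alpha!$. Hence all derivatives of $J-\tilde J$ up to order $m$ are $O(\Delta t)$ whenever $M$ and $L$ are finite in that norm. Like the original theorem, it does not cover velocities that blow up at time $T$.

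## Impact Statement

This paper concerns proofs of existing guarantees and introduces no new model or data.

# Appendix

## A Proofs of Main Text

### A.1 Proof of Theorem 5.1

The only preparation is the Leibniz rule, written as a norm inequality.

**Lemma A.1.** We have $\|AB\|_*\le\|A\|_*\|B\|_*$.

*Proof.* At a given $\theta$, put $a=\|A\|$ and $a'=\max_i\|\partial_{\theta_i}A\|$, and define $b,b'$ likewise. Then $\|AB\|+\max_i\|\partial_{\theta_i}(AB)\|\le ab+a'b+ab'\le(a+a')(b+b')$. ∎

**Theorem A.1 (Theorem 5.1 Restated for Distributions).** Under the hypotheses of Theorem 5.1,

$$
\|\tilde p_T-p_T\|_*\le\tfrac12T(L+M^2)e^{MT}\Delta t. \tag{A.1}
$$

This gives Theorem 5.1, because $|r^\top v|\le R_{\max}\|v\|$ for every vector $v$.

*Proof.* The solution of (3.1) is the Peano series

$$
\tilde p_t=p_0+\sum_{n\ge1}\int_{0<s_1<\dots<s_n<t}U_{s_n}\cdots U_{s_1}p_0\,ds.
$$

By Lemma A.1, its $n$-th term has $\|\cdot\|_*$-norm at most $(Mt)^n/n!$. So the series and its $\theta$-derivatives converge uniformly (also near $\Theta$, with a larger $M$). Hence $\tilde p_t$ is $C^1$ in $\theta$, and $\|\tilde p_t\|_*\le e^{Mt}$.

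The hybrid $H_t=B_{k+1}(I+(t_{k+1}-t)U_{t_k})\tilde p_t$ of (4.1) equals $B_k\tilde p_{t_k}$ at each grid point $t_k$, from either side. It is therefore continuous, with $H_0=p_T$ and $H_T=\tilde p_T$. For $t_k<t<t_{k+1}$, the product rule and (3.1) give

$$
\frac{d}{dt}H_t=B_{k+1}\,\Big[U_t-U_{t_k}+(t_{k+1}-t)\,U_{t_k}U_t\Big]\,\tilde p_t. \tag{A.2}
$$

By Lemma A.1, the three factors have $\|\cdot\|_*$-norms at most

$$
(1+M\Delta t)^{K-k-1}\le e^{M(T-t)},\qquad L(t-t_k)+M^2(t_{k+1}-t),\qquad e^{Mt},
$$

respectively. The product of these bounds integrates to at most $\frac12(L+M^2)e^{MT}\Delta t^2$ on each of the $K=T/\Delta t$ intervals. Since $\tilde p_T-p_T=\int_0^T\frac{d}{dt}H_t\,dt$, we obtain (A.1). ∎

### A.2 Proof of Corollary 5.1

*Proof.* Every factor in (3.2) is now a stochastic matrix, so $\|B_{k+1}\|=1$. Differentiating one factor at a time gives $\|\partial_{\theta_i}B_{k+1}\|\le M(T-t_{k+1})$.

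For the same reason, the output of any sufficiently fine Euler scheme on $[0,t]$ has norm $1$, and its $\theta_i$-derivative has norm at most $Mt$. Letting the step of that scheme tend to zero in (A.1), with horizon $t$, gives $\|\tilde p_t\|=1$ and $\|\partial_{\theta_i}\tilde p_t\|\le Mt$.

Write $G_t$ for the bracket in (A.2). The Leibniz rule now yields

$$
\Big\|\frac{d}{dt}H_t\Big\|_*\le\big(1+M(T-t_{k+1})+Mt\big)\|G_t\|_*\le(1+MT)\|G_t\|_*.
$$

Integrating as in Appendix A.1 proves the claim. ∎

### A.3 Proofs of the TV Bounds

We begin with the generalized KL bound, since it implies the cross-entropy bound.

**Theorem A.2 (Theorem 5.3 Restated).** For bounded velocities, $\delta:={\rm TV}(\tilde p_T^\theta,q_T)$ satisfies $2\delta^2\le T\mathcal L^{\rm gKL}(\theta)$.

*Proof.* For $a,b\ge0$ and $\rho>0$,

$$
a\log\rho-b(\rho-1)\le D(a,b). \tag{A.3}
$$

For $a,b>0$ this is $\log z\le z-1$ at $z=b\rho/a$. The other cases are immediate.

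Choose $E\subseteq S$ with $q_T(E)-\tilde p_T^\theta(E)=\delta$. For the chain with velocity $u^\theta$, let

$$
w_t(x):=\mathbb E\big[e^{4\delta\mathbf 1_E(X_T)}\mid X_t=x\big]\ge1.
$$

Both $w_t$ and $q_t$ are Lipschitz in $t$. For almost every $t$, the backward Kolmogorov equation reads

$$
\frac{d}{dt}w_t(x)=-\sum_{y\ne x}u_t^\theta(y,x)\big(w_t(y)-w_t(x)\big).
$$

Together with the forward equation (3.1) for $q_t$, it gives

$$
\frac{d}{dt}\sum_xq_t(x)\log w_t(x)=\sum_xq_t(x)\sum_{y\ne x}\left[u_t^{\theta_{\rm ref}}(y,x)\log\frac{w_t(y)}{w_t(x)}-u_t^\theta(y,x)\Big(\frac{w_t(y)}{w_t(x)}-1\Big)\right].
$$

Applying (A.3) and integrating over $[0,T]$, we get

$$
4\delta\,q_T(E)-\sum_xp_0(x)\log w_0(x)\le T\mathcal L^{\rm gKL}(\theta). \tag{A.4}
$$

By Jensen's inequality, the sum in (A.4) is at most $g(4\delta)$, where $g(s):=\log\sum_x\tilde p_T^\theta(x)e^{s\mathbf 1_E(x)}$. As in Hoeffding (1963), we have $g(0)=0$, $g'(0)=\tilde p_T^\theta(E)$, and $g''=g'(1-g')\le\frac14$. Thus $g(4\delta)\le4\delta\,\tilde p_T^\theta(E)+2\delta^2$. The left side of (A.4) is therefore at least $4\delta^2-2\delta^2=2\delta^2$. ∎

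**Theorem A.3 (Theorem 5.2 Restated).** Under the hypotheses of Theorem 5.2, $2\delta^2\le\Lambda T\big(\mathcal L^{\rm CE}(\theta)-\mathcal L^{\rm CE}(\theta_{\rm ref})\big)$.

*Proof.* Fix $(t,x)$, and let $a$ and $b$ be the reference and fine-tuned posteriors. Since $D$ is nonnegative and homogeneous of degree one,

$$
\sum_{y\ne x}D(\lambda_ta_y,\lambda_tb_y)\le\Lambda\sum_yD(a_y,b_y)=\Lambda\,{\rm KL}(a\|b).
$$

In the factorized case, apply this to each token and add, using that KL is additive over product distributions. Taking expectations gives

$$
\mathcal L^{\rm gKL}(\theta)\le\Lambda\big(\mathcal L^{\rm CE}(\theta)-\mathcal L^{\rm CE}(\theta_{\rm ref})\big),
$$

and Theorem A.2 applies. ∎

**Remark A.1.** The constants in Theorems 5.2 and 5.3 do not depend on the vocabulary size or the sequence length.

**Remark A.2.** Bounded velocities alone do not give Theorem 5.2 with a constant independent of $\theta$. Take $S=\{0,1\}$, $T=1$, and $\kappa_t=t$. Start at $0$, make $1$ absorbing, and write $s=1-t$. Let the rate from $0$ to $1$ be $\frac12$ for the reference model and $\frac12+\gamma_s$ for the fine-tuned model, where $\gamma_s=\frac{\varepsilon}{4s}\mathbf 1_{s\ge\varepsilon}$ and $0<\varepsilon<1$. All rates are at most $\frac34$.

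At state $0$, the two posteriors give state $1$ the probabilities $s/2$ and $\beta=s(\frac12+\gamma_s)\in[s/2,3/4]$. Their KL divergence is at most their $\chi^2$ divergence, which is $(s\gamma_s)^2/(\beta(1-\beta))\le8s\gamma_s^2$. Hence the excess cross-entropy is at most $\frac12\varepsilon^2\log(1/\varepsilon)$, while

$$
\delta=e^{-1/2}\big(1-e^{-\frac\varepsilon4\log(1/\varepsilon)}\big).
$$

The ratio of $\delta$ to the square root of the excess cross-entropy tends to infinity as $\varepsilon\to0$.

## References

- W. H. Fleming. Exit probabilities and optimal stochastic control. *Applied Mathematics and Optimization*, 4:329–346, 1978.
- R. D. Gill and S. Johansen. A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics*, 18:1501–1555, 1990.
- E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Springer, second edition, 1993.
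- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- K. Kan, X. Li, B. J. Zhang, T. Sahai, S. Osher, and M. A. Katsoulakis. Vocabulary-size-independent convergence of discrete diffusion models: adjoint equations induce the right space. arXiv:2605.17232, 2026.
- Y. Liang, Y. Liang, L. Lai, and N. Shroff. Discrete diffusion models: novel analysis and new sampler guarantees. arXiv:2509.16756, 2025.
- A. Slavík. *Product Integration, Its History and Applications*. Matfyzpress, 2007.
- M. Su, P.-C. Hsieh, W. Wu, M. Lu, J. Chen, J. Y.-C. Hu, and H. Liu. Discrete flow matching policy optimization. arXiv preprint, April 2026.
- M. Su, M. Lu, J. Y.-C. Hu, S. Wu, Z. Song, A. Reneau, and H. Liu. A theoretical analysis of discrete flow matching generative models. arXiv:2509.22623, 2025.
- T. Veeravalli, D. M. Bossens, and A. Nitanda. Policy gradient for continuous-time robust Markov decision processes. arXiv:2606.04335, 2026.
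- A. Walther. Automatic differentiation of explicit Runge–Kutta methods for optimal control. *Computational Optimization and Applications*, 36:83–108, 2007.
- Z. Wan, Y. Ouyang, Q. Yao, L. Xie, F. Fang, H. Zha, and G. Cheng. Error analysis of discrete flow with generator matching. arXiv:2509.21906, 2025.
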